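# Self-Balancing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectionally self-normalizing networks equalize the weight gradients of all layers by holding the forward and backward signals at constant norm. We ask whether normalization is still what balances the gradients when the depth $L$ exceeds the width $d$. For random orthogonal weights and Gaussian-Poincaré normalized activations $\phi$, we prove the opposite. If $\phi(0)=0$, both signals can vanish exponentially, yet the ratio between the gradients of any two layers obeys one tail bound at every depth and width. The ratio of the largest to the smallest gradient grows only like $(L/d)\sqrt{\log(L/d)}$, and we find its limit law. Normalizing the output makes this growth exponential. If $\phi(0)\neq0$ and $|\phi'|$ is not constant, a bounded forward signal forces a ratio of at least $\exp(c\sqrt{L/d})$.

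## 1 Introduction

Gradient descent moves all layers of a network with one learning rate, so it needs their gradients to have comparable size. In deep networks the sizes often differ exponentially [Bengio et al., 1994]. Much of the theory of initialization aims to prevent this.

The gradient norm of a layer is the product of the norms of a forward signal and a backward signal, and the usual remedy is to control these factors [He et al., 2015, Klambauer et al., 2017, Schoenholz et al., 2017]. Lu, Gould and Ajanthan [2020] make the principle explicit. They call a network bidirectionally self-normalizing if both norms are constant across layers. They approach this property in wide networks with orthogonal weights and Gaussian-Poincaré normalized (GPN) activations. They measure success by the ratio of the largest to the smallest layerwise gradient norm.

At finite width, each layer perturbs both norms. In ReLU networks the perturbations accumulate to a factor exponential in $L/d$, which is regarded as a return of vanishing and exploding gradients [Hanin, 2018, Hanin and Nica, 2020]. However, a product can be stable when its factors are not. This suggests a question: *beyond the depth at which the two signals can be normalized, what happens to the gradient norm ratio, and does normalization help it?*

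We answer in three steps. First, we show that the GPN functions vanishing at zero are exactly the leaky rectifiers, and that their gradients stay comparable at every depth. Second, we determine the limit law of their gradient norm ratio, and bound it linearly in depth for general objectives and mini-batches. Third, we prove that normalization destroys this balance, whether it is applied to the output or supplied by the activation function.

## 2 Theory

This section states the results. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $z$ for a standard Gaussian variable, and $\Rightarrow$ for convergence in distribution.

**Definition 1 (Network and Gradient Norm Ratio).** For $l=1,\dots,L$, let $W^{(l)}\in\mathbb R^{d\times d}$ and
$$h^{(l)}=W^{(l)}x^{(l)},\qquad x^{(l+1)}=\phi(h^{(l)}),\qquad D^{(l)}=\operatorname{diag}\phi'(h^{(l)}).$$
For an objective $E$, the error $e=\partial E/\partial x^{(L+1)}$ is propagated by
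$$g^{(L+1)}=e,\qquad y^{(l)}=D^{(l)}g^{(l+1)},\qquad g^{(l)}=(W^{(l)})^Ty^{(l)}.$$
The gradient norms and their ratio are
$$G_l=\Big\|\frac{\partial E}{\partial W^{(l)}}\Big\|_F=\|x^{(l)}\|\,\|y^{(l)}\|,\qquad R=\frac{\max_lG_l}{\min_lG_l},$$
with $R=\infty$ if some $G_l$ is zero. We put $T=L/d$.

**Assumptions.**

1. *The matrices $W^{(l)}$ are independent and Haar distributed on the orthogonal group, $d\ge3$, and the input is fixed with $\|x^{(1)}\|=\sqrt d$.*
2. *The function $\phi$ is Lipschitz and GPN, that is, $\mathbb E\phi(z)^2=\mathbb E\phi'(z)^2=1$.*
3. *The error $e$ is a function of the output and of a label independent of the weights.*

We call the error *isotropic* if it is a standard Gaussian vector independent of the weights, as in the synthetic experiments of Lu et al. We also put
$$\nu=\operatorname{Var}[\phi'(z)^2].$$
If $\nu=0$, every $D^{(l)}$ is orthogonal and the backward norm is exactly constant. Our interest is in $\nu>0$, which includes every nonlinear differentiable GPN function.

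The next property constrains the gradients alone, and it does so at all depths.

**Definition 2 (Self-Balancing).** An activation is self-balancing at width $d$ if, for isotropic errors,
$$\lim_{t\to\infty}\ \sup_L\ \max_{l,m\le L}\ \mathbb P\{G_l\ge tG_m\}=0.$$

### 2.1 Activation Functions That Vanish at Zero

Lu et al. show that a GPN function with mean zero is linear. Prescribing the value at zero is almost as restrictive.

**Proposition 1.** *A Lipschitz GPN function satisfies $\phi(0)=0$ if and only if $\phi(t)=\alpha\max(t,0)+\beta\min(t,0)$ with $\alpha^2+\beta^2=2$.*

We call these functions *rectifiers*. They have $\nu=(\alpha^2-\beta^2)^2/4$. If $\alpha\beta=0$, a layer can output zero. In that case, statements about one input are conditioned on a nonzero output, an event of probability $(1-2^{-d})^L$.

Let $a_l$ be the cosine of the angle between $x^{(l)}$ and $g^{(l)}$. The following is a form of Euler's identity and is well known (see, e.g., Du et al. [2018]).

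**Proposition 2.** *For a rectifier, $S=\langle x^{(l)},g^{(l)}\rangle$ does not depend on $l$. Hence $a_lG_l=S$ for every $l\le L$.*

The gradients of different layers therefore differ only through an angle.

### 2.2 Gradient-Balance Theorems

**Theorem 1 (Self-Balancing).** *Let $\phi$ be a rectifier and let the error be isotropic. Then $|a_L|,\dots,|a_1|$ is a stationary reversible Markov chain, and each $a_l$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^d$. For all $d$, $L$, $l$, $m$ and $t\ge1$,*
$$\mathbb P\{G_l\ge tG_m\}\le\frac{2+\sqrt{2\log t}}{t}.\tag{1}$$
*If $\nu>0$, $d\to\infty$ and $|l-m|/d\to\infty$, then $G_l/G_m$ converges in distribution to the absolute value of a standard Cauchy variable.*

These networks are far from self-normalizing. The logarithm of the forward norm is a random walk with drift $-(3\nu/4+o(1))/d$ per layer (Lemma 3). The theorem shows that all exponential behavior is contained in the scalar $S$, which is common to every layer.

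The same phenomenon holds for Gaussian weights, including the initialization of He et al. [2015].

**Proposition 3.** *Let $\phi$ be a rectifier and let the error be isotropic. In place of Assumption 1, let the layers have arbitrary widths, let the input be fixed and nonzero, and let $W^{(l)}$ have independent $\mathcal N(0,\sigma_l^2)$ entries. Then $S/(\sigma_lG_l)$ is exactly standard Gaussian for every $l$, and (1) holds for the numbers $\sigma_lG_l$.*

We next compare all layers at once.

**Theorem 2 (Law of the Gradient Norm Ratio).** *Let $\phi$ be a rectifier with $\nu>0$, let the error be isotropic, and let $d\to\infty$.*

*(a) If $T\to T_0<\infty$, then $R^2\Rightarrow\max_{[0,T_0]}Y/\min_{[0,T_0]}Y$, where*
$$dY_s=\nu(1+Y_s)\,ds+2\sqrt\nu\,Y_s\,dB_s,\qquad Y_0=z^{-2},$$
*and $B$ is a Brownian motion independent of $z$.*

*(b) If $T\to\infty$ and $\log L=o(d)$, then*
$$\frac{R}{T\sqrt{\log T}}\ \Rightarrow\ \frac{\nu}{\sqrt\pi\,\mathcal E},$$
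*where $\mathcal E$ is exponentially distributed with mean one.*

A linear upper bound holds without Assumption 3 and without any limit. For a mini-batch with outputs $o_1,\dots,o_N$ and errors $e_1,\dots,e_N$, let $G_l$ be the norm of the summed gradient, and put
$$\kappa=\frac{|\sum_i\langle e_i,o_i\rangle|}{\sum_i\|e_i\|\|o_i\|}.$$
This number measures how strongly the objective responds to a rescaling of the outputs.

**Theorem 3 (Arbitrary Objectives).** *Let $\phi$ be a rectifier, fix $N$ inputs, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all errors with $\kappa>0$,*
$$R\le\frac{CN^{3/2}}{\delta\kappa}\cdot\frac{L+d}{\sqrt d},$$
*where $C$ is an absolute constant.*

### 2.3 Gradient-Imbalance Theorems

Theorem 3 excludes $\kappa=0$. This case occurs whenever the output is divided by its norm before it enters the objective.

**Theorem 4 (Normalized Output).** *Let $\phi$ be a rectifier with $\nu>0$. Suppose that $\langle e,x^{(L+1)}\rangle=0$ and that $G_L>0$ with probability tending to one. If $d\to\infty$, $T\to\infty$ and $\log L=o(d)$, then*
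$$\frac{\log R}{T}\to\frac\nu2\quad\text{in probability.}$$

It remains to treat $\phi(0)\ne0$, where the activation itself can keep the forward signal normalized. Let $N_K$ be the number of layers $l\le L$ with $\|x^{(l)}\|^2\le Kd$.

**Theorem 5 (Self-Normalization Prevents Self-Balancing).** *Let $\phi(0)\neq0$ and $\nu>0$. For every $K$ there are $C$ and $d_0$, depending only on $\phi$ and $K$, such that for all $d\ge d_0$ and all $L,n,t\ge1$,*
$$\mathbb P\big\{N_K\ge n,\ \ G_1G_L>0,\ \ |\log(G_1/G_L)|\le t\big\}\le Ct\sqrt{d/n}.$$

The theorem covers every objective allowed by Assumption 3. It requires nothing of the dynamics of the forward norm, which may converge, oscillate or be chaotic. A simple condition that keeps this norm bounded is
$$\gamma:=\limsup_{t\to\infty}\frac{\phi(t)^2+\phi(-t)^2}{2t^2}<1.$$

**Corollary 1.** *Let $\phi(0)\ne0$, $\nu>0$ and $\gamma<1$. Then $\phi$ is not self-balancing at any sufficiently large width. For every $\delta>0$ there are $c>0$ and $d_0$ such that*
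$$\mathbb P\{R\ge e^{c\sqrt{T}}\}\ge1-\delta\qquad\text{for all }d\ge d_0\text{ and }T\ge c^{-2}.$$

**Sketch of the proofs.** Given the forward pass, a Haar matrix retains only the norm of the backward signal and its angle to the forward signal. For a rectifier, the cosines on the two sides of a layer have the joint law of $\langle v,Du\rangle/\|Du\|$ and $\langle v,Du\rangle/\|Dv\|$, where $u$ and $v$ are independent uniform unit vectors. Exchanging $u$ and $v$ gives stationarity and reversibility. The reciprocal of the cosine is a martingale plus a small drift, and optional stopping gives an integral equation for the law of its maximum. When $\phi(0)\ne0$, the two cosines no longer determine the gain of the layer. After conditioning on all cosines, the gains are independent and still random, so their logarithms cannot cancel.

## 3 Examples

We apply the theorems to the six GPN functions of Lu et al., using the constants in their Table 1. The numbers in this section are evaluations of our formulas, not experiments.

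| GPN activation | $\phi(0)$ | $\gamma$ | $R$ for $1\ll d\ll L\le e^{o(d)}$ |
|---|---|---|---|
| ReLU | $0$ | $1$ | of order $T\sqrt{\log T}$, with $\nu=1$ |
| LeakyReLU | $0$ | $1$ | of order $T\sqrt{\log T}$, with $\nu=0.9996$ |
| Tanh | $0.3885$ | $0$ | at least $e^{c\sqrt T}$ |
| ELU | $0.0742$ | $0.748$ | at least $e^{c\sqrt T}$ |
| SELU | $0.2585$ | $0.515$ | at least $e^{c\sqrt T}$ |
| GELU | $-0.9097$ | $1.112$ | at least $e^{c\sqrt T}$ while the forward signal stays bounded |

Table 1: Growth of the gradient norm ratio for isotropic errors.

For ReLU-GPN with $L=100d$, the leading-order formulas say that the forward norm shrinks by a factor of about $e^{75}$, while the median of $R$ is about $175$. With a normalized output, $\log R$ is about $50$.

## 4 Discussion

We now compare these results with the closest earlier work.

Arpit and Bengio [2019] show approximate equality of layerwise gradient norms for ReLU networks, and Lu et al. [2020] do so for GPN networks. Both control the two signals separately and need the width to grow with the depth. Defazio and Bottou [2019] balance the layers at the level of second moments. To our knowledge, (1) is the first comparison of the realized gradients that is uniform in both depth and width.

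Hanin [2018] and Hanin and Nica [2020] show that gradients of ReLU networks fluctuate on an exponential scale governed by $L/d$. Kogler et al. [2026] prove limit theorems for the forward norm of leaky ReLU networks at fixed width, including orthogonal weights. Theorem 1 and Proposition 3 show that, for the layerwise gradient norms, this exponential factor is shared by all layers. The random-sign argument in Lemma 2 is adapted from Hanin and Nica. Du et al. [2018] use the identity behind Proposition 2 to balance weight norms during training. That identity bounds $G_l$ only from below, and our upper bounds come from the law of the angle.

Day et al. [2023] and Guillen and Gerken [2026] find stability in expansions in $1/d$ for orthogonal networks whose forward signal decays to zero. Caesar [2026] computes the shift of the edge of chaos at order $1/d$. Theorem 5 concerns a forward signal that does not decay. It holds at unbounded depth, and it applies even if the mean growth rate of the gradient is zero.

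Several probabilistic ideas are borrowed. Recursion (4) below is of the type studied by Kesten [1973], and de Haan et al. [1989] found the extremes of fixed scalar affine recursions. Our recursion changes with $d$, so we use an optional stopping argument modeled on the analysis of the Shiryaev–Roberts statistic [Pollak, 1987]. Lemma 4 uses the forward-backward martingale decomposition of Lyons and Zheng [1988].

Balanced gradients do not by themselves imply trainability. By Theorem 4, the part of the gradient that turns the output of a rectifier network still decays exponentially toward the input. The part that survives is the one that changes the length of the output. A small ratio $R$ should therefore be read with care when $L\gg d$.

## 5 Conclusion

Once depth exceeds width, normalized signals and balanced gradients are conflicting goals for random orthogonal networks with $\nu>0$. Rectifiers normalize neither signal, and their gradient norm ratio grows almost linearly in $L/d$. Every other such GPN activation makes the ratio grow at least like $\exp(c\sqrt{L/d})$ as long as the forward signal stays bounded. Our results concern initialization. The exact rate in the second case and the persistence of balance during training remain open.

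## Appendix A Proofs

**Proof of Proposition 1.** Suppose $\phi(0)=0$, and let $p$ be the standard Gaussian density. Almost everywhere,
$$\big(\phi^2p/t\big)'=\big(\phi'^2-\phi^2-(\phi'-\phi/t)^2\big)p.$$
Since $|\phi(t)|\le C|t|$, the function $\phi^2p/t$ vanishes at $0$ and at $\pm\infty$. Integrating gives
$$\mathbb E(\phi'(z)-\phi(z)/z)^2=\mathbb E\phi'(z)^2-\mathbb E\phi(z)^2=0.$$
Thus $\phi(t)/t$ is constant on each half-line. For such a function, both GPN conditions read $\alpha^2+\beta^2=2$. The converse is immediate. ∎

**Proof of Proposition 2.** For a rectifier, $x^{(l+1)}=D^{(l)}W^{(l)}x^{(l)}$ and $g^{(l)}=(D^{(l)}W^{(l)})^Tg^{(l+1)}$, so the inner product is conserved. Orthogonality gives $G_l=\|x^{(l)}\|\|g^{(l)}\|$. ∎

**Notations.** Constants $c,C>0$ may change from line to line and never depend on $d$ or $L$. Let $\pi_d$ be the law of one coordinate of a uniform unit vector. Its density is proportional to $(1-a^2)^{(d-3)/2}$. If $a\sim\pi_d$ and $U=\sqrt d|a|$, then $U\Rightarrow|z|$ and
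$$\mathbb P\{U\le r\}\le r,\qquad \mathbb P\{U\ge r\}\le2e^{-r^2/2}.\tag{2}$$
We also use concentration on the sphere: a 1-Lipschitz function deviates from its mean by $s$ with probability at most $2e^{-cds^2}$ [Vershynin, 2018, Theorem 5.1.4].

Let $w_l$ be the direction of $x^{(l+1)}$, or a fixed unit vector if $x^{(l+1)}=0$. Put $u_l=W^{(l)}w_{l-1}$, so that $h^{(l)}=\|x^{(l)}\|u_l$. Write the direction of $g^{(l+1)}$ as
$$v_l=a_{l+1}w_l+\sqrt{1-a_{l+1}^2}\ \xi_l,$$
where $\xi_l$ is a unit vector orthogonal to $w_l$. If this does not determine $\xi_l$, draw it uniformly using independent randomness. Then
$$\|g^{(l)}\|=\|D^{(l)}v_l\|\,\|g^{(l+1)}\|,\qquad a_l=\frac{\langle D^{(l)}v_l,u_l\rangle}{\|D^{(l)}v_l\|}.\tag{3}$$
For a single layer we drop the index and write $a=a_{l+1}$ and $a'=a_l$. Let $\mathcal F$ be the $\sigma$-field generated by $u_1,\dots,u_L$ and $e$.

**Lemma 1.** *For any $\phi$, the vectors $u_l$ are independent and uniform. Given $\mathcal F$, the vectors $\xi_1,\dots,\xi_{L-1}$ are independent, and $\xi_l$ is uniform on the unit sphere of $w_l^\perp$.*

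*Proof.* Given the lower layers, $W^{(l)}$ is specified by the uniform vector $u_l$ and a conditionally uniform isometry $w_{l-1}^\perp\to u_l^\perp$. The forward pass depends only on the $u_l$. Hence the isometries remain independent and uniform given $\mathcal F$. The vector $\xi_l$ is the preimage, under the isometry of layer $l+1$, of a unit vector determined by $\mathcal F$ and the isometries above that layer. ∎

For a rectifier, $D=\operatorname{diag}\phi'(u)$ and $w=Du/\|Du\|$. The pairs $(u_l,\xi_l)$, $l<L$, are therefore independent and identically distributed. For an isotropic error this includes $l=L$, and $a_{L+1}\sim\pi_d$ is independent of all the pairs. Conditioning on a nonzero output conditions each $u_l$ separately on its sign pattern, so it preserves these properties.

**Lemma 2.** *Let $\phi$ be a rectifier, and condition $u$ on any set of sign patterns for which $D\ne0$. If $a\sim\pi_d$ is independent of $(u,\xi)$, then $(a,a')$ and $(a',a)$ have the same law.*

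*Proof.* The vector $v$ is uniform and independent of $u$, and
$$a=\frac{\langle v,Du\rangle}{\|Du\|},\qquad a'=\frac{\langle v,Du\rangle}{\|Dv\|}.$$
Keep $D$ fixed, and multiply $u$ and $v$ by the same diagonal matrix of independent random signs. Neither expression changes. The matrix $D$ depends only on the original signs of $u$, which are independent of the magnitudes of its coordinates. So the two new vectors are uniform, independent of each other, and independent of $D$. Exchanging them exchanges $a$ and $a'$. ∎

For an isotropic error, all $a_l$ have the sign of $S$. Replacing $e$ by $-e$ when necessary, we take them positive. Put
$$Z=1/a,\qquad\tau=\sqrt{Z^2-1},\qquad b=\frac{Dw}{\|Du\|}-u,\qquad\eta=\frac{D\xi}{\|Du\|},\qquad M=\|\eta\|.$$
The vector $Dv$ is proportional to $u+b+\tau\eta$, and both $b$ and $\eta$ are orthogonal to $u$. Hence
$$Z'=Z\,\frac{\|Dv\|}{\|Du\|},\qquad\tau'=\|b+\tau\eta\|.\tag{4}$$
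We write $Z_n$, $\tau_n$ and $U_n=\sqrt d/Z_n$ for the values at layer $L-n$.

Call a layer *typical* if between $d/4$ and $3d/4$ coordinates of $u$ are positive. By Hoeffding's inequality, this fails with probability at most $Ce^{-d/8}$.

**Lemma 3.** *Let $\phi$ be a rectifier. For every $a$,*
$$\mathbb E\big[\min\{1,\log^2(Z'/Z)\}\mid a\big]\le C(1/d+a^2),\tag{5}$$
*with $C$ absolute. If the layer is conditioned to be typical, then as $d\to\infty$:*

*(i) $\mathbb EM=1$, $d\,\mathbb E(M-1)^2\to\nu$, and $\mathbb E|M-1|^k=O(d^{-k/2})$ for each fixed $k$.*

*(ii) $d(1-\mathbb E\sqrt M)\to\nu/8$, $d\,\mathbb E\log M\to-\nu/2$, $\operatorname{Var}\log M=O(1/d)$, and $d\,\mathbb E\log\|Du\|\to-3\nu/4$.*

*(iii) $\mathbb E\|b\|^2\to\nu$, and $\mathbb E[Z'-Z\mid a]=(\nu/2+o(1))a+O(a^3)$ uniformly in $0<a\le1$.*

*Proof.* Given $D$, the variable $\|Du\|^2$ has the law of a quadratic form in a uniform unit vector, with mean $\operatorname{tr}D^2/d$. Given $u$, the variable $\|D\xi\|^2$ is a quadratic form on the sphere of $w^\perp$, with mean $\operatorname{tr}D^2/d+O(1/d)$. Concentration on the sphere and Hoeffding's inequality show that
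$$\|Du\|^2-1,\qquad\|D\xi\|^2-1,\qquad\langle D^2w,\xi\rangle\tag{6}$$
have tails at most $Ce^{-cds^2}$. Moreover $\big|\|Dv\|^2-\|D\xi\|^2\big|\le Ca$. This gives (5), because $\min\{1,\log^2(s/t)\}\le C((s-1)^2+(t-1)^2)$ for $s,t>0$.

In a typical layer, at least $d/4$ entries of $D$ have modulus at least one. So $\|Du\|$ and $\|D\xi\|$ each dominate the length of the projection of a uniform unit vector onto a subspace of dimension at least $d/4-1$. Their negative moments of each fixed order are thus bounded for large $d$. Together with the tails of (6), this gives the moment bound in (i) and all the uniform integrability used below.

Take $a\sim\pi_d$, independent of $(u,\xi)$. By Lemma 2,
$$\mathbb P\{|a|\le\epsilon\}=\mathbb P\{|a|\le\epsilon\|Dv\|/\|Du\|\}.$$
Divide by the left side and let $\epsilon\to0$. Given $(u,\xi)$, the quotient tends to $M$ and is at most $C/\|Du\|$. Dominated convergence gives $\mathbb EM=1$.

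For the variance we may ignore the conditioning, whose probability tends to one. Generate $u$ by normalizing a standard Gaussian vector $(z_i)$. Generate $\xi$ by projecting an independent one $(\tilde z_i)$ onto $w^\perp$ and normalizing. The projection changes $\|D\xi\|^2$ by $O(1/d)$ in probability. Up to terms tending to zero in probability,
$$\sqrt d\,(M-1)=\frac1{2\sqrt d}\sum_i(D_{ii}^2-1)(\tilde z_i^2-z_i^2),\qquad\sqrt d\,(\|Du\|^2-1)=\frac1{\sqrt d}\sum_i(D_{ii}^2-1)z_i^2.$$
Since $D_{ii}$ is independent of $z_i^2$, the limits are $\mathcal N(0,\nu)$ and $\mathcal N(0,3\nu)$. This completes (i). Second-order Taylor expansion, with $\mathbb EM=\mathbb E\|Du\|^2=1$, gives (ii).

By the law of large numbers, $\|Dw\|^2=\|D^2u\|^2/\|Du\|^2\to1+\nu$ in probability. Hence $\|b\|^2=\|Dw\|^2/\|Du\|^2-1\to\nu$. Next write $\|Dv\|^2=\|D\xi\|^2+\Delta$, where
$$\Delta=a^2(\|Dw\|^2-\|D\xi\|^2)+2a\sqrt{1-a^2}\,\langle D^2w,\xi\rangle.$$
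The last term is odd in $\xi$, and $|\sqrt{1+s}-1-s/2|\le s^2/2$ for $s\ge-1$. Using $\mathbb EM=1$, we obtain
$$\mathbb E\Big[\frac{\|Dv\|}{\|Du\|}\,\Big|\,a\Big]=1+a^2\,\mathbb E\frac{\|Dw\|^2-\|D\xi\|^2}{2\|D\xi\|\|Du\|}+O(a^4+a^2/d).$$
The expectation on the right tends to $\nu/2$. Now (4) gives (iii). ∎

**Proof of Theorem 1.** The cosines form a Markov chain driven by the pairs $(u_l,\xi_l)$. Lemma 2 shows that it is stationary and reversible, with one-layer law $\pi_d$. By Proposition 2, $G_l/G_m=|a_m|/|a_l|$. If this is at least $t$, then $\sqrt d|a_m|\ge\sqrt{2\log t}$ or $\sqrt d|a_l|\le\sqrt{2\log t}/t$. Thus (2) gives (1).

Now let $\nu>0$, and condition $k$ successive steps, starting at time $j$, to be typical. By Lemma 2 the chain remains stationary. Run a second chain $\tilde\tau$ through these steps, with the same pairs $(u,\xi)$, from an independent stationary value at time $j$. Then $\tilde U_{j+k}$ is independent of the first chain up to time $j$.

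By (4), each step multiplies $|\tau-\tilde\tau|$ by at most $M$. Also $|Z-\tilde Z|\le|\tau-\tilde\tau|$, and $\mathbb E\sqrt{\tau_j}\le Cd^{1/4}$ by (2). Lemma 3(ii) therefore gives, for large $d$,
$$\mathbb E\big|U_{j+k}^{-1}-\tilde U_{j+k}^{-1}\big|^{1/2}\le Ce^{-ck/d}.\tag{7}$$
Apply this to the last $k=\min(|l-m|,d^2)$ steps between the two layers. These are all typical with probability tending to one. It follows that $\sqrt d|a_l|$ and $\sqrt d|a_m|$ converge jointly to independent copies of $|z|$, whose ratio has the stated law. ∎

**Proof of Proposition 3.** We show by downward induction that the direction of $g^{(l+1)}$ is uniform and independent of $W^{(1)},\dots,W^{(l)}$. This holds for $l=L$.

Condition on the layers below $l$, and let $P$ project onto $w_{l-1}^\perp$. Then $W^{(l)}w_{l-1}=\sigma_l\chi u_l$, where $\chi$ is the norm of a standard Gaussian vector of the same dimension as $u_l$. The variables $\chi$, $u_l$ and $W^{(l)}P$ are independent. Conditioning on a nonzero output affects only the signs of $u_l$ among them.

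The direction $\hat y$ of $y^{(l)}$ is a function of $u_l$ and $v_l$. By the proof of Lemma 2, $\langle\hat y,u_l\rangle$ is distributed as a coordinate of a uniform unit vector. Thus $\chi\langle\hat y,u_l\rangle=S/(\sigma_lG_l)$ is standard Gaussian. Moreover,
$$(W^{(l)})^T\hat y=\sigma_l\chi\langle\hat y,u_l\rangle w_{l-1}+(W^{(l)}P)^T\hat y$$
has law $\mathcal N(0,\sigma_l^2I)$ whatever the lower layers are. This completes the induction. The bounds (2) also hold for $|z|$, so (1) follows as before. ∎

**Lemma 4.** *Let $\phi$ be a rectifier and let the error be isotropic. For $r>0$ and $0<\epsilon<1$,*
$$\mathbb P\{\min_{n<L}U_n\le r\}\le Cr(1+T),$$
$$\mathbb P\{\max_{n<L}U_n\ge r\}\le C_\epsilon(1+T)(1+r^2)e^{-(1-\epsilon)^2r^2/2},$$
*where $C$ is absolute.*

*Proof.* For bounded $f$, put $f_n=f(U_n)$ and $\psi_n=\mathbb E[f_{n+1}-f_n\mid U_n]$. The variables $X_n=f_{n+1}-f_n-\psi_n$ are martingale differences. By reversibility, $\hat X_n=f_n-f_{n+1}-\psi_{n+1}$ are martingale differences in reversed time. We have
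$$2(f_k-f_0)=\sum_{n<k}(X_n-\hat X_n)-\psi_k+\psi_0.$$
Doob's inequality and $\max_n\psi_n^2\le\sum_n\psi_n^2$ give
$$\mathbb E\max_{n<L}f_n^2\le C\big(\mathbb Ef_0^2+L\,\mathbb E(f_1-f_0)^2\big).$$
Suppose $0\le f\le1$, $f$ vanishes outside a set $I$, and $f$ is $\lambda$-Lipschitz in $\log U$ with $\lambda\ge1$. Exchangeability of $(U_0,U_1)$ and (5) bound the right side by
$$C\lambda^2(1+T)\,\mathbb E[(1+U_0^2)\mathbf 1_{\{U_0\in I\}}].$$
For the first claim we may assume $r\le1$. Take $f=1$ on $(0,r]$ and $I=(0,2r]$. For the second, take $f=1$ on $[r,\infty)$ and $I=[(1-\epsilon)r,\infty)$. In both cases, finish with (2). ∎

**Proof of Theorem 2.** All layers are typical with probability tending to one, so we condition on this. The chain remains stationary.

*Part (a).* Put $Y=\tau^2/d$. By (4),
$$Y'=M^2Y+2\sqrt{Y/d}\,\langle b,\eta\rangle+\|b\|^2/d.$$
Here $\langle b,\eta\rangle=\langle D^2w,\xi\rangle/\|Du\|^2$ is centered and is $O(d^{-1/2})$ in every fixed $L^k$. Lemma 3 gives, uniformly for bounded $Y$,
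$$d\,\mathbb E[Y'-Y\mid Y]\to\nu(1+Y),\quad d\,\mathbb E[(Y'-Y)^2\mid Y]\to4\nu Y^2,\quad d\,\mathbb E[(Y'-Y)^4\mid Y]\to0.$$
These three conditions imply weak convergence of the chain, run at $d$ steps per unit time, to the diffusion with these coefficients, provided that its equation has a unique nonexplosive solution [Stroock and Varadhan, 1979, Theorem 11.2.3]. Our equation is linear, so it has one, and that solution is positive. Also $\tau_0^2/d\Rightarrow z^{-2}$. Since $G_{L-n}^2=S^2(1+\tau_n^2)$, the continuous mapping theorem proves (a).

*Part (b).* We have $R=(\max_nU_n)(\max_nZ_n)/\sqrt d$, and we treat the two factors separately.

*Step 1: the smallest gradient.* Divide the chain into blocks of $k=\lceil d\log^2T\rceil$ steps, and use the coupling (7) afresh on each block. This gives $T^{1-o(1)}$ independent stationary variables $\tilde U$. By Markov's inequality and a union bound, with probability tending to one they all satisfy $|U^{-1}-\tilde U^{-1}|\le1/T$ at the ends of their blocks.

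The density of $\pi_d$ gives $\mathbb P\{U>r\}=e^{-(1+o(1))r^2/2}$ when $r\to\infty$ and $r^2=o(d)$. Hence the largest $\tilde U$ is $(1+o(1))\sqrt{2\log T}$ in probability. Lemma 4 supplies the matching upper bound for the whole chain, so
$$\frac{\max_nU_n}{\sqrt{2\log T}}\to1\quad\text{in probability.}\tag{8}$$

*Step 2: a law of large numbers.* By (7) and (2), $U_k-\tilde U_k\to0$ in $L^2$ as $k/d\to\infty$, uniformly in large $d$. Since $\tilde U_k$ is independent of $U_0$, we get $\operatorname{Cov}(U_0,U_k)\to0$ in the same sense. Thus $L^{-1}\sum_{j<sL}U_j\to s\sqrt{2/\pi}$ in $L^2$ for each $s\in[0,1]$. The sums increase with $s$, so a finite grid of values of $s$ yields
$$\mathbb E\max_{n\le L}\Big|\sum_{j<n}U_j-n\sqrt{2/\pi}\Big|=o(L).\tag{9}$$

*Step 3: the largest gradient.* Fix $r>0$, put $z_*=rT\sqrt d$, and let $H$ be the first $n$ with $Z_n>z_*$. For $n<L$, optional stopping gives
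$$\mathbb E[Z_{H\wedge n};Z_0\le z_*]=\mathbb E[Z_0;Z_0\le z_*]+\mathbb E\sum_{j<H\wedge n}\mathbb E[Z_{j+1}-Z_j\mid Z_j].\tag{10}$$
By stationarity and (2), $\mathbb P\{Z_0>z_*\}\to0$ and
$$\mathbb E[Z_n;Z_n\le z_*]\le C\sqrt d\log(2+rT)=o(z_*).$$
This disposes of the first term on the right of (10), and of the contribution of $\{H>n\}$ on the left.

To control the overshoot, note that $Z'\le1+\|b\|+MZ$. For fixed $\epsilon>0$, on $\{1\le H\le n\}$,
$$z_*<Z_H\le(1+\epsilon)z_*+\sum_{l<L}\big(1+\|b_l\|+(M_l-1-\epsilon)z_*\big)_+.$$
For large $d$, a term of the sum is nonzero only if $M_l>1+\epsilon/2$ or $\|D^{(l)}u_l\|<1/2$. By the tails of (6) and Cauchy–Schwarz, its mean is at most $Cz_*e^{-c_\epsilon d}$. Since $\log L=o(d)$, the sum has mean $o(z_*)$. The left side of (10) is therefore $z_*\mathbb P\{H\le n\}+o(z_*)$, uniformly in $n$.

By Lemma 3(iii), (9) and $\mathbb Ea^3=O(d^{-3/2})$, the right side of (10) equals
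$$\frac{\nu}{\sqrt{2\pi d}}\,\mathbb E(H\wedge n)+o(z_*).$$
Put $F(s)=\mathbb P\{H\le s(L-1)\}$. We have shown that, uniformly for $s\in[0,1]$,
$$rF(s)=\frac{\nu}{\sqrt{2\pi}}\int_0^s(1-F(t))\,dt+o(1).$$
Gronwall's inequality gives $1-F(1)\to\exp(-\nu/(r\sqrt{2\pi}))$. As $r$ was arbitrary,
$$\frac{\max_nZ_n}{T\sqrt d}\Rightarrow\frac{\nu}{\sqrt{2\pi}\,\mathcal E}.$$
Combining this with (8) proves (b). ∎

**Proof of Theorem 3.** An input with zero output contributes no gradient. For an input with nonzero output $o$, let $J_l$ be the linear map $e\mapsto y^{(l)}$, and put
$$\Gamma=\max_l\|J_l\|\,\|x^{(l)}\|/\|o\|.$$
Fix the weights and a maximizing $l$, and draw an isotropic error $e$. By (2), applied to the top right singular vector, $\|J_le\|\ge\|J_l\|\|e\|/(10\sqrt d)$ with probability at least $0.9$. By Chebyshev's inequality, $|\langle e,o\rangle|\le2\|e\|\|o\|/\sqrt d$ with probability at least $3/4$. When both hold, Proposition 2 gives $|a_l|\le20/\Gamma$. Hence, by Lemma 4,
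$$\mathbb P\{\Gamma>s\}\le2\,\mathbb P\{\min_nU_n\le20\sqrt d/s\}\le C\sqrt d\,(1+T)/s.$$
With probability at least $1-\delta$, all $N$ inputs therefore have $\Gamma\le s:=CN\sqrt d(1+T)/\delta$. On this event, $G_l\le s\sum_i\|e_i\|\|o_i\|$ for all $l$ and all errors.

By Proposition 2, the Frobenius inner product of the summed gradient with $W^{(l)}$ is $\sum_i\langle e_i,o_i\rangle$. That gradient has rank at most $N$, and $\|W^{(l)}\|=1$. Thus $|\sum_i\langle e_i,o_i\rangle|\le\sqrt N\,G_l$, and so $R\le s\sqrt N/\kappa$. ∎

**Proof of Theorem 4.** Condition on all layers being typical. Since $S=0$, every $a_l$ is zero and $v_l=\xi_l$. By (3), $G_l=M_lG_{l+1}$ for $l<L$. By Lemmas 1 and 3, $\log(G_{L-n}/G_L)$ is a random walk whose steps have mean $-(\nu/2+o(1))/d$ and variance $O(1/d)$. Kolmogorov's inequality shows that its largest deviation from its mean is $O(\sqrt T)$ in probability. Its range, which is $\log R$, is therefore $(\nu/2+o(1))T$ in probability. ∎

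From now on $\phi(0)\ne0$ and $\nu>0$. Choose $\lambda_-<\lambda_+$ such that both $\{\phi'^2\le\lambda_-\}$ and $\{\phi'^2\ge\lambda_+\}$ have positive measure. Call a layer *$c_0$-regular* if:

- (R1) $Du$ is at distance at least $c_0$ from the span of $w$;
- (R2) $Dw$ is at distance at least $c_0$ from the span of $u$;
- (R3) at least $c_0d$ diagonal entries of $D^2$ are at most $\lambda_-$, and at least $c_0d$ are at least $\lambda_+$.

Regularity is determined by $\mathcal F$.

**Lemma 5.** *For every $K$ there is $c_0>0$ such that the following holds for large $d$. Outside an event of probability $Ce^{-cn}$, if $N_K\ge n$, then layers $1,\dots,L-1$ contain at least $n/10$ disjoint pairs of consecutive $c_0$-regular layers.*

*Proof.* The function $t\phi'(t)$ is not almost everywhere a multiple of $\phi(t)$. Otherwise, letting $t\to0$ would force the multiple to be zero, and then $\phi'=0$.

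The function $\phi(t)\phi'(t)$ is not almost everywhere a multiple $At$ of $t$. Otherwise $\phi^2=At^2+\phi(0)^2$ with $0\le A=1-\phi(0)^2<1$. This gives $\phi'^2\le A$, contradicting $\mathbb E\phi'(z)^2=1$.

Put $q_l=\|x^{(l)}\|^2/d$, and suppose $q_l$ lies in a compact set $I\subset(0,\infty)$. The quantities in (R1)–(R3), and $q_{l+1}$, are continuous functions of averages $d^{-1}\sum_if(h_i^{(l)})$ with $f$ of at most quadratic growth. Any two coordinates of $\sqrt d\,u_l$ converge in total variation to independent Gaussians [Diaconis and Freedman, 1987], and their moments are bounded. By Chebyshev's inequality, the averages converge in probability to $\mathbb Ef(\sqrt{q_l}z)$, uniformly over $I$.

The limiting distances and proportions, and the limit of $q_{l+1}$, are continuous in $q_l$. They are positive by the two observations above and the choice of $\lambda_\pm$. So with probability $1-o(1)$, layer $l$ is regular and $q_{l+1}$ lies in another fixed compact subset of $(0,\infty)$. Applying this twice, layers $l$ and $l+1$ are both $c_0$-regular with conditional probability at least $1/2$, for some $c_0=c_0(I)$.

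If $q_l$ is below a small constant, Lipschitz continuity gives $q_{l+1}\in[\phi(0)^2/4,\,4\phi(0)^2]$. Hence there is a compact $I$, depending on $K$, such that $N_K\ge n$ implies $q_l\in I$ for at least $n/2-1$ layers. Scan upward, and at each such layer not already used, test the pair $(l,l+1)$. This makes at least $n/4-2$ disjoint trials below layer $L$. Each succeeds with conditional probability at least $1/2$, so Azuma's inequality proves the claim. ∎

**Lemma 6.** *There are $c_1,c_2>0$, depending only on $\phi$ and $c_0$, with the following properties for large $d$. Fix a $c_0$-regular layer and a value of $a$, and let $\xi$ be uniform on the unit sphere of $w^\perp$.*

*(i) If $|a|>1-c_1$, then $|a'|\le1-c_1$.*

*(ii) If $|a|\le1-c_1$, then for every measurable function $f$,*
$$\mathbb P\big\{\big|\log\|Dv\|-f(a')\big|\le c_2/\sqrt d\big\}\le1/2.$$

*Proof.* (i) The vector $v$ is within $\sqrt{2c_1}$ of $\pm w$. By (R2), for small $c_1$ the vector $Dv$ is at distance at least $c_0/2$ from the span of $u$. Since $\|Dv\|\le C$, the claim follows after decreasing $c_1$.

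(ii) Put $A=\|Dv\|$ and $X=\langle v,Du\rangle$, so that $a'=X/A$. We bound the joint density of $X$ and $A^2$.

Let $\omega$ be the direction of the component of $Du$ orthogonal to $w$. Write $\xi=s\omega+\sqrt{1-s^2}\,\zeta$, where $\zeta$ is independent of $s$ and uniform on the unit sphere of $V=\{w,\omega\}^\perp$. By (R1), $X$ is an affine function of $s$ with slope at least $c$. So $X$ has density at most $C\sqrt d$.

Given $s$, we have
$$A^2=(1-a^2)(1-s^2)\langle\zeta,\Lambda\zeta\rangle+\langle p,\zeta\rangle+\text{const},$$
where $\Lambda$ is the compression of $D^2$ to $V$ and $\|p\|\le C$. Put $k=\lfloor c_0d\rfloor-2$. By (R3) and interlacing, $\Lambda$ has $k$ eigenvalues at least $\lambda_+$ and $k$ eigenvalues at most $\lambda_-$. Let $V_+$ and $V_-$ be the spans of corresponding eigenvectors, and write
$$\zeta=\rho(\cos\theta\ \omega_++\sin\theta\ \omega_-)+\zeta_0,$$
with unit vectors $\omega_\pm\in V_\pm$ and $\zeta_0\perp V_\pm$. The angle $\theta\in[0,\pi/2]$ is independent of $(s,\rho,\omega_\pm,\zeta_0)$. Its density is proportional to $\sin^{k-1}2\theta$, and so is at most $C\sqrt d$.

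Let $\mathcal G$ be the event
$$|s|\le\tfrac12,\qquad\rho^2\ge c_0,\qquad|\langle p,\omega_\pm\rangle|\le d^{-1/4},\qquad|\theta-\pi/4|\le0.1.$$
Its probability tends to one, uniformly over the fixed data. Under the first three conditions, for all $\theta\in[\pi/6,\pi/3]$,
$$\partial_\theta A^2\le-(1-a^2)(1-s^2)\rho^2(\lambda_+-\lambda_-)\sin2\theta+2d^{-1/4}\le-c.$$
Thus the law of $(X,A^2)$ restricted to $\mathcal G$ has density at most $Cd$. Since $A^2\ge0$ at $\theta=\pi/3$, we also get $A\ge c$ on $\mathcal G$. The map $(a',\log A)\mapsto(X,A^2)$ has Jacobian $2A^3\le C$. Hence the law of $(a',\log A)$ restricted to $\mathcal G$ has density at most $Cd$ as well.

Both $X$ and $A$ are Lipschitz functions of $\xi$. By concentration, there is a deterministic interval of length $C/\sqrt d$ such that, with probability at least $3/4$, the event $\mathcal G$ holds and $a'$ lies in this interval. The probability in (ii) is therefore at most
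$$\frac14+Cd\cdot\frac C{\sqrt d}\cdot\frac{2c_2}{\sqrt d},$$
which is at most $1/2$ for small $c_2$. ∎

**Proof of Theorem 5.** We use the Kolmogorov–Rogozin inequality [Rogozin, 1961]. Let $X_i$ be independent real variables, and let $Q_i$ be the largest probability that $X_i$ lies in an interval of length $\lambda$. Then for $t\ge\lambda$,
$$\sup_x\mathbb P\Big\{\Big|\sum_iX_i-x\Big|\le t\Big\}\le\frac{Ct}{\lambda\sqrt{\sum_i(1-Q_i)}}.\tag{11}$$

If some $g^{(l)}$ vanishes, send $a_l$ and all lower cosines to an extra absorbing state. Then $G_1=0$, so such outcomes lie outside the event in the theorem. When $G_1G_L>0$, (3) gives
$$\log\frac{G_1}{G_L}=\log\frac{\|x^{(1)}\|}{\|x^{(L)}\|}+\sum_{l<L}X_l,\qquad X_l=\log\|D^{(l)}v_l\|.\tag{12}$$
The first term and $a_L$ are determined by $\mathcal F$. Given $\mathcal F$, the pair $(a_l,X_l)$ is a function of $(a_{l+1},\xi_l)$, and the $\xi_l$ are independent by Lemma 1. Fixing all the cosines therefore imposes a separate condition on each $\xi_l$. Hence the $X_l$ are independent given $\mathcal F$ and $a_1,\dots,a_L$.

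Define $Q_l$ from the conditional law of $X_l$, with $\lambda=c_2/\sqrt d$. Given $\mathcal F$, it is a function of $(a_{l+1},a_l)$. Call layer $l$ *active* if it is regular and $|a_{l+1}|\le1-c_1$. At an active layer, apply Lemma 6(ii) with $f(a_l)$ a measurably chosen rational number within $\lambda/2$ of the center of a most likely interval. This gives
$$\mathbb E[1-Q_l\mid\mathcal F,a_L,\dots,a_{l+1}]\ge1/2.$$

By Lemma 6(i), every pair of consecutive regular layers contains an active layer, unless the absorbing state is reached. Apply Lemma 5, and then Azuma's inequality along the active layers from top to bottom. Outside an event of probability $Ce^{-cn}$, the conditions $N_K\ge n$ and $G_1G_L>0$ imply
$$\sum_{l<L}(1-Q_l)\ge n/40.$$
Applying (11) conditionally to (12) bounds the probability in the theorem by $Ct\sqrt{d/n}+Ce^{-cn}$. The second term is absorbed by the first. ∎

**Proof of Corollary 1.** Choose $\gamma<\gamma'<1$, so that $\phi(t)^2+\phi(-t)^2\le2\gamma't^2+C$ for all $t$. Given the lower layers, each coordinate of $h^{(l)}$ is symmetric with second moment $q_l$. Hence $\mathbb Eq_{l+1}\le\gamma'\mathbb Eq_l+C$, and so $\sup_l\mathbb Eq_l\le C_1$. Markov's inequality gives $\mathbb P\{N_K<L/2\}\le2C_1/K$.

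Choose $K$ to make this at most $\delta/2$. Apply Theorem 5 with $n=L/2$ and $t=c\sqrt T\ge1$, where $c$ is small enough that its bound is at most $\delta/2$. With probability at least $1-\delta$, either $G_1\ge e^{c\sqrt T}G_L$ or $G_L\ge e^{c\sqrt T}G_1$. This proves the bound on $R$. Taking $\delta=1/2$ and letting $L\to\infty$ shows that $\phi$ is not self-balancing. ∎
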